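# Profile likelihood ratio tests with automatic smoothing in generalized single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In practice, the profile likelihood ratio test for a generalized single-index model compares two penalized spline fits, each with its own automatically selected smoothing parameter. Existing theory for the test treats the smoothing parameter as given. We prove that the automatic test has its nominal $\chi^2$ limit for smooth nonlinear links, under GCV, AIC or REML, with up to $n^{1/5-\epsilon}$ basis functions. Nothing is assumed about the shape of the criterion or the convergence of the selected value. The proof rests on a finite-sample stability bound for automatic smoothing that holds for every signal and every quadratic penalty. For a linear link and fixed knots, the jointly tuned test is valid if and only if the tested covariates have no concurvity with the index. Near a linear link, the Type 1 error rate can be arbitrarily close to one. An upper bound on the smoothing parameter restores validity uniformly.

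**Keywords:** generalized single-index models; penalized splines; profile likelihood ratio test; smoothing parameter selection; concurvity

## 1. Introduction

Generalized single-index models (GSIMs) relate a response to many covariates through one linear combination and one unknown curve. We work with the partially linear version,
$$
Y\mid x,z\ \sim\ \exp\left\{\frac{y\eta-b(\eta)}{\varphi}+c(y;\varphi)\right\},\qquad \eta=g(x^\top\beta)+z^\top\gamma, \tag{1}
$$
and call $g$ the link. Without $z$, this is the GSIM. With scalar $x$, it is a generalized additive model with one smooth term. With linear $g$, it is a canonical generalized linear model (GLM).

Zhang and Huang (2016) proposed a profile likelihood ratio test (PLRT) for the index coefficients. The model is fitted by penalized splines with and without the tested covariates, and the change in deviance is referred to a $\chi^2$ distribution. A main attraction of their method is that the software selects the smoothing parameter $\lambda$ automatically in each fit. Their limit theorem, however, is for fixed knots and a given sequence $\lambda_n=o(n^{-1/2})$. It leaves open whether the automatic test is valid. The same question arises whenever parametric terms are tested by an analysis of deviance between two automatically smoothed fits.

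Making the usual expansions uniform in $\lambda$ does not settle this, because the statistic subtracts deviances computed at two different values of $\lambda$. For a spline with $k$ effective degrees of freedom, the deviance typically changes at a rate of order $k$ per unit of $\log\lambda$. The two selected values must then agree to relative accuracy $o(1/k)$. Classical results on cross-validation locate each of them only to relative accuracy $k^{-1/2}$. Moreover, the criterion may be nearly flat or have several minima, so that dropping a covariate can make the selected value jump.

This paper determines when the automatic test is valid. There are three main findings.

1. Automatic smoothing is stable on average. Perturbing the slope of the criterion by $\rho$ changes the selected residual sum of squares by at most about $\rho\sqrt K$ in expectation, where $K$ is the basis dimension (Proposition 1).
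2. The automatic PLRT is asymptotically $\chi^2$ for nonlinear links. If $\lambda$ is capped at order $n^{-2/5}$, this holds uniformly over linear and nonlinear links (Proposition 2).
3. Without the cap, the test can fail at the GLM itself. We identify the designs for which it does (Proposition 3), and show that no universal critical value repairs it (Proposition 4).

## 2. Related methods

### 2.1. Likelihood ratio tests with prespecified smoothing

Murphy and van der Vaart (2000) give the general quadratic expansion of a semiparametric profile likelihood. Liang et al. (2010) study tests in partially linear single-index models with deterministic bandwidths. Zhang and Huang (2016) use the fixed-knot framework of Yu and Ruppert (2002).

For growing bases, Andresen (2014), building on Andresen and Spokoiny (2014), obtains a $\chi^2$ limit for an unpenalized wavelet sieve when $K^5/n\to0$. We allow essentially the same growth, together with exponential family responses, penalization and separate tuning of the two fits. We pass from spline links to general links by comparing the two laws of the data, an approach developed for sieve profile likelihoods by Lee, Stoltenberg and Mykland (2025).

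### 2.2. Data-driven smoothing

Härdle, Hall and Ichimura (1993) and Delecroix, Hristache and Patilea (2006) select the index and the bandwidth jointly, and prove asymptotic normality of the index estimator. Such results do not control a difference of deviances. Xu et al. (2026) obtain an exact score-type test with a bandwidth selected at each candidate index, using Gaussian predictors and a conditioning argument.

In nonparametric regression, Li (1986), Kneip (1994) and Tibshirani and Rosset (2019) study the risk and optimism of tuned smoothers. Härdle, Hall and Marron (1988) and Efron (2001) study the sampling variability of the selected value. We need a different quantity, the response of the selected fit to a small change in the criterion for the same data. We know of no earlier limit theorem for a likelihood ratio between separately tuned fits.

Our stability argument combines monotone comparison of minimizers (Topkis 1978) with a perturbation that is small in total variation, a device Chatterjee (2019) uses to prove anti-concentration. The failure at linear links is related to the non-uniformity of inference after model selection (Leeb and Pötscher 2005).

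## 3. Model and main results

### 3.1. Model and estimation

We observe $n$ independent copies of $(Y,x,z)$ from (1). Write $\alpha=(\beta,\gamma)$, with $|\beta|=1$ and true value $\alpha_*$. The dimension of $\alpha$ is fixed. The null hypothesis $H_0$ sets $r$ given coordinates of $\alpha$ to zero, and $H_1$ is the unrestricted model.

The link is modelled as $\delta^\top B(\cdot)$, where the $K\ge3$ components of $B$ span a spline space $\mathcal F$. The penalty matrix $D$ satisfies $\delta^\top D\delta=\int\{(\delta^\top B)''\}^2$. Let $\ell(\alpha,\delta)$ be the log-likelihood and $\mathrm{Dev}=2(\ell_{\rm sat}-\ell)$ the scaled deviance. For given $(\alpha,\lambda)$, the fit $\hat\delta$ maximizes $\ell(\alpha,\delta)-n\lambda\,\delta^\top D\delta/2$. At this fit, put
$$
H=-n^{-1}\nabla_\delta^2\ell,\qquad \mathrm{edf}=\operatorname{tr}\{(H+\lambda D)^{-1}H\},\qquad \mathrm{Pen}=n\lambda\,\hat\delta^\top D\hat\delta .
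$$

The selected value $\hat\lambda(\alpha)$ is any minimizer over $[\lambda_{\min},\lambda_{\max}]$ of one of the standard criteria (see Wood 2011):
$$
V(\alpha,\lambda)=\begin{cases}
\mathrm{Dev}+2\,\mathrm{edf}, & \text{AIC},\\
\mathrm{Dev}/(n-\mathrm{edf})^2, & \text{GCV},\\
\mathrm{Dev}+\mathrm{Pen}+\log\det(H+\lambda D)-(K-2)\log\lambda, & \text{REML}.
\end{cases} \tag{2}
$$
Let $pl(\alpha)$ be the unpenalized log-likelihood of the fit at $(\alpha,\hat\lambda(\alpha))$. There are two natural test statistics, and we treat both.

- **(P1)** Let $\hat\alpha_i$ minimize $V(\alpha,\hat\lambda(\alpha))$ under $H_i$, and put $LR=2\{pl(\hat\alpha_1)-pl(\hat\alpha_0)\}$.
- **(P2)** Put $LR=2\{\sup_{H_1}pl-\sup_{H_0}pl\}$.

We take $\varphi$ as known. Under GCV its value only relabels $\lambda$, so a consistent estimate may be substituted in $LR$.

### 3.2. Stability of automatic smoothing

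Consider first a Gaussian sequence model $y\sim N(\mu,I_K)$, with penalty eigenvalues $d_1,\dots,d_K\ge0$, not all zero. With $s=-\log\lambda$, write
$$
\sigma_k(s)=\frac1{1+e^{-s}d_k},\qquad \tau_k=1-\sigma_k,\qquad \mathrm{RSS}(s;y)=\sum_k\tau_k^2y_k^2 .
$$
The counterpart of AIC and GCV is
$$
A(s;y)=\sum_k\tau_k^2y_k^2+\omega\sum_k\sigma_k,\qquad \omega>0, \tag{3}
$$
and the counterpart of REML is
$$
A(s;y)=\sum_k\tau_ky_k^2-\sum_{d_k>0}\log\tau_k. \tag{4}
$$
Fix an interval $\mathcal R=[s_*,s^*]$ of length at most $T$, where $T\ge1$. For $\rho>0$ let
$$
\mathcal M(\rho)=\{s\in\mathcal R:\ A(s;y)\le A(s';y)+\rho|s-s'|\ \text{ for all } s'\in\mathcal R\}.
$$
This set contains every minimizer of $A+\Delta$ for every $\rho$-Lipschitz function $\Delta$, even one that depends on $y$.

**Proposition 1 (Stability).** *There is an absolute constant $C$ such that, for criteria (3) and (4), every $\mu$ and all eigenvalues $d_k$,*
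$$
E\sup_{s,s'\in\mathcal M(\rho)}|\mathrm{RSS}(s;y)-\mathrm{RSS}(s';y)|\ \le\ C\rho T^2\left[1+\{E\,\mathrm{RSS}(s_*;y)\}^{1/2}\right].
$$

No curvature of the criterion and no uniqueness of its minimizer are required. The idea is that slightly inflating $y$ and shifting $s$ tilts the whole criterion towards less smoothing. The tilt outweighs the perturbation, while the law of $y$ barely changes. All proofs are in the Supplemental material.

### 3.3. Profile likelihood ratio test

Let $u=x^\top\beta_*$, let $\eta_*$ be the true predictor, and put $v=b''(\eta_*)/\varphi$ and $e=\{Y-b'(\eta_*)\}/\varphi$. Projections refer to the inner product $E(v\,\cdot\,\cdot)$, and $\|f\|^2=E\{vf(u)^2\}$.

Let the orthonormal columns of $\Gamma$ span the tangent space of the constraint $|\beta|=1$ at $\alpha_*$. Put $X_0=\Gamma^\top(g'(u)x^\top,z^\top)^\top$, and let $\tilde X_0$ be its residual after projection on $\{f(u):f\in\mathcal F\}$. The efficient information, local parameter and standardized efficient score are
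$$
J=E(v\tilde X_0\tilde X_0^\top),\qquad t=(nJ)^{1/2}\Gamma^\top(\alpha-\alpha_*),\qquad Z_n=(nJ)^{-1/2}\sum_ie_i\tilde X_{0i}.
$$

**Proposition 2 (Automatic profile likelihood ratio test).** *Suppose that Assumptions A1–A5 in the Appendix hold, that $H_0$ is true, and that $K\le n^{1/5-\epsilon}$ for some $\epsilon>0$. Suppose also that either*

1. *$\|g-f\|\ge c>0$ for every linear function $f$; or*
2. *$\lambda_{\max}\le Cn^{-2/5}$.*

*Then, for each criterion in (2),*
$$
\sup_{|t|\le\sqrt K\log n}\frac{\left|pl(\alpha)-pl(\alpha_*)-t^\top Z_n+|t|^2/2\right|}{1+|t|^2}\to0 \tag{5}
$$
*in probability, and $LR\to\chi^2_r$ in distribution under both (P1) and (P2). The convergence is uniform over models satisfying the assumptions with the same constants.*

In case 1 the search for $\lambda$ may cover any polynomially wide range. The proof shows that the cap in case 2 is inactive for such links, with probability tending to one. The cap therefore costs nothing asymptotically when it is not needed.

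Assumption A4 takes $g\in\mathcal F$, but allows $g$ to vary with $n$. This covers links that are not splines.

**Corollary 1 (Nonparametric links).** *Let $g$ be nonlinear on the support of $u$, with four bounded derivatives. Assume A1, A5, and A2 for all measurable $f$. Assume further that:*

- *$u$ has a density bounded away from zero on its support, which is an interval;*
- *$x^\top\beta$ has a uniformly bounded density for $\beta$ near $\beta_*$;*
- *$E(vx\mid u)/E(v\mid u)$ and $E(vz\mid u)/E(v\mid u)$ have two bounded derivatives.*

*Use cubic splines with equally spaced knots on the support of $u$, with $K/n^{1/8}\to\infty$ and $K\le n^{1/5-\epsilon}$. Then $LR\to\chi_r^2$ in distribution under $H_0$, for all three criteria and both statistics.*

## 4. Linear links

### 4.1. A necessary and sufficient condition

Proposition 2 leaves out the uncapped test when the data follow a canonical GLM, such as logistic regression. Let $\tilde x$ be the residual of the tested covariates after projection on the intercept and the untested covariates. Consider the condition
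$$
E\{v\,\tilde x\,f(u)\}=0\qquad\text{for all }f\in\mathcal F. \tag{6}
$$
It says that $\tilde x$ has no concurvity with the index, in the terminology of Buja, Hastie and Tibshirani (1989).

**Proposition 3 (Linear links).** *Fix $\mathcal F$ and a model satisfying A1–A5 and $H_0$, with $g$ linear. Let $\lambda_{\max}\to\infty$, and use any criterion in (2).*

*(a) If (6) holds, then $LR\to\chi_r^2$ in distribution under (P1).*

*(b) If (6) fails, then under both (P1) and (P2),*
$$
\liminf_{m\to\infty}\ \liminf_{n\to\infty}\ \frac{P(LR>m)}{P(\chi_r^2>m)}>1 .
$$
*The test therefore over-rejects at every sufficiently small nominal level.*

Thus, in the fixed-knot setting, the test (P1) has its nominal limit **if and only if the link is nonlinear or (6) holds**. This does not contradict the theorem of Zhang and Huang (2016), which assumes $\lambda=o(n^{-1/2})$.

Condition (6) holds whenever the conditional mean of the tested covariates given the others is linear. In particular it holds for independent covariates, which is the case in all of their simulations.

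### 4.2. An example with Type 1 error rate near one

**Proposition 4.** *Use AIC or GCV with $\lambda_{\max}\to\infty$, and either statistic. For any $m<\infty$ and $\epsilon>0$ there are a fixed cubic spline space, a fixed design with two covariates, and normal single-index models satisfying $H_0$, with links within $O(n^{-1/2})$ of the identity, such that $\liminf_nP(LR>m)>1-\epsilon$.*

In the example, the link has a small rough component that the criterion smooths away. The tested covariate is correlated with that component and takes the credit for it. The index is strongly identified throughout, and the capped test remains valid by Proposition 2.

## 5. Discussion

Selecting the smoothing parameter separately under each hypothesis leaves the first-order behaviour of the PLRT unchanged, except at or near a linear link. A cap on $\lambda$ removes the exception.

Our results concern one smoothing parameter, global minimizers of the criterion, knots that do not move with $\beta$, and an identified index. We do not claim that the exponent $1/5$ is optimal. Full smoothing splines and models with several smoothing parameters are not covered.

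## References

Andresen, A. (2014). Finite sample and asymptotic behavior of a quasi profile estimator for the single index model. arXiv:1406.4052.

Andresen, A., and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. *Electron. J. Stat.* 8, 3077–3125.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178, 827–860.

Buja, A., Hastie, T., and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* 17, 453–510.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47, 2140–2171.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Delecroix, M., Hristache, M., and Patilea, V. (2006). On semiparametric M-estimation in single-index regression. *J. Statist. Plann. Inference* 136, 730–769.

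Efron, B. (2001). Selection criteria for scatterplot smoothers. *Ann. Statist.* 29, 470–504.

Härdle, W., Hall, P., and Ichimura, H. (1993). Optimal smoothing in single-index models. *Ann. Statist.* 21, 157–178.

Härdle, W., Hall, P., and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* 83, 86–95.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22, 835–866.

Lee, A., Stoltenberg, E. A., and Mykland, P. A. (2025). Semiparametrics via parametrics and contiguity. arXiv:2501.09483.

Leeb, H., and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21, 21–59.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* 14, 1101–1112.

Liang, H., Liu, X., Li, R., and Tsai, C.-L. (2010). Estimation and testing for partially linear single-index models. *Ann. Statist.* 38, 3811–3836.

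Murphy, S. A., and van der Vaart, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* 95, 449–465.

Tibshirani, R. J., and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* 114, 697–712.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26, 305–321.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Wong, W. H., and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.

Wood, S. N. (2011). Fast stable restricted maximum likelihood and marginal likelihood estimation of semiparametric generalized linear models. *J. R. Stat. Soc. B* 73, 3–36.

Xu, J., Jia, Y., Chen, Y., and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

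Yu, Y., and Ruppert, D. (2002). Penalized spline estimation for partially linear single-index models. *J. Amer. Statist. Assoc.* 97, 1042–1054.

Zhang, N., and Huang, A. (2016). Profile likelihood ratio tests for parameter inferences in generalized single-index models. arXiv:1608.05515.

## Appendix

The exponential family is fixed. The link, the design and $\mathcal F$ may depend on $n$, but the positive constants $c$ and $C$ may not. Let $U$ be an interval that contains $x^\top\beta$ almost surely whenever $|\beta-\beta_*|\le n^{-1/3}$.

**A1.** The covariates are bounded and $\operatorname{Var}(x)\ge cI$. The parameter $\alpha$ ranges over a fixed compact set containing a fixed neighbourhood of $\alpha_*$ in $\{|\beta|=1\}$.

For each $\alpha$, the fit is taken over a nonempty closed convex set of *admissible* $f\in\mathcal F$. On this set $\|f\|\le n^C$, and $f(x^\top\beta)+z^\top\gamma$ stays in a fixed compact interval in the interior of the natural parameter space. If $|\alpha-\alpha_*|\le n^{-1/3}$, every $f\in\mathcal F$ with $\sup_U|f-g|\le c$ is admissible.

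For GCV, the deviance of one observation at its true parameter has mean in $[c,C]$ and variance at most $C$, throughout that interval. This holds for normal, binomial, Poisson and gamma responses.

**A2.** $E\{f(x^\top\beta)+z^\top\gamma-\eta_*\}^2\ge c|\alpha-\alpha_*|^2$ for all $\alpha$ and all $f\in\mathcal F$.

**A3.** For $f\in\mathcal F$ and $|\beta-\beta_*|\le n^{-1/3}$,
$$
\sup_U|f|\le CK^{1/2}\|f\|,\qquad \sup_U|f'|\le CK^{3/2}\|f\|,\qquad Ef'(x^\top\beta)^2\le CK^2\|f\|^2 .
$$
On an interval containing all possible index values, $|f|+|f'|\le n^C\|f\|$.

**A4.** The link $g$ belongs to $\mathcal F$, with $g'$ and $g''$ bounded on $U$. The null space of $D$ consists of the linear functions, and its other eigenvalues relative to $\|\cdot\|$ lie in $[c,n^C]$. The penalty is at most $C$ at $g$, and at the projection on $\mathcal F$ of each coordinate of $g'(u)x$ and $z$.

**A5.** $n^{-C}\le\lambda_{\min}\le1/n$ and $\lambda_{\min}\le\lambda_{\max}\le n^C$.

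For a fixed cubic spline space with nonsingular Gram matrix and a fixed $g\in\mathcal F$, A3 and A4 are automatic.

Without $z$, A2 holds for all measurable $f$ if $-\beta_*$ is outside the parameter set and $x$ has a density bounded below on a ball where $|g'(x^\top\beta_*)|\ge c$. To see this, move $x$ within the ball in the direction of $\beta_*-(\beta^\top\beta_*)\beta$. This leaves $f(x^\top\beta)$ unchanged, while $g(x^\top\beta_*)$ changes monotonically at a rate of at least a constant times $|\beta-\beta_*|$.

## Supplemental material

### S1. Proof of Proposition 1

Put $j=2$ for (3) and $j=1$ for (4). Since $\sigma_k'=\sigma_k\tau_k$,
$$
A'(s;y)=W(s)-j\sum_k\sigma_k\tau_k^jy_k^2,\qquad
W=\begin{cases}\omega\sum_k\sigma_k\tau_k,&j=2,\\ \sum_{d_k>0}\sigma_k,&j=1.\end{cases} \tag{7}
$$
In both cases $W>0$, $|W'|\le W$, and $W(s-h)\le e^{(j-1)h}W(s)$ for $h\ge0$.

*Step 1: tilting the criterion.* Let $0<h\le1$ and $m_k(s)=1+(e^h-1)\tau_k(s)$. Then
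$$
\sigma_k(s-h)=\sigma_k(s)/m_k(s),\qquad \tau_k(s-h)=e^h\tau_k(s)/m_k(s).
$$
Let $Q$ be diagonal with entries $q_k=m_k(s_*)^{3/2}$. For $s\ge s_*$ we have $q_k^2\ge m_k(s)^{j+1}$. Substitution in (7) gives, for all $y$ and all $s\ge s_*$,
$$
e^{-jh}A'(s-h;Qy)\le A'(s;y)-(1-e^{-h})W(s). \tag{8}
$$
Apply (8) at $(s+h,Q^{-1}y)$ and use $e^{jh}W(s+h)\ge W(s)$. This gives
$$
e^{jh}A'(s+h;Q^{-1}y)\ge A'(s;y)+(1-e^{-h})W(s). \tag{9}
$$

*Step 2: the change in law.* Put $N^2=E\,\mathrm{RSS}(s_*;y)=\sum_k\tau_k(s_*)^2(1+\mu_k^2)$. Since $0\le q_k-1\le Ch\tau_k(s_*)$, the Kullback–Leibler divergence of the law of $Qy$ from that of $y$ is
$$
\tfrac12\sum_k\{q_k^2-1-2\log q_k+(q_k-1)^2\mu_k^2\}\le Ch^2N^2 .
$$
The same bound holds for $Q^{-1}y$. By Pinsker's inequality, both laws are within $ChN$ of that of $y$ in total variation.

*Step 3: crossing a fixed point.* Let $\hat s=\hat s(y)$ be the smallest minimizer of $A(\cdot\,;y)$ on $\mathcal R$. Let $\underline s\le\hat s\le\bar s$ be the extreme points of the closed set $\mathcal M(\rho)$. Fix $s_0\in\mathcal R$, put $h=h(s_0)=6\rho T/W(s_0)$, and suppose $h\le1$.

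Take $s_1\le s_0\le s_2$ in $\mathcal R$ with $s_1<s_2$. Within distance one of $s_0$ we have $W\ge W(s_0)/e$. Hence
$$
(1-e^{-h})\int_{s_1}^{s_2}W\ \ge\ \frac h2\,\frac{W(s_0)}{e}\min(1,s_2-s_1)\ >\ \rho(s_2-s_1). \tag{10}
$$

Suppose $\bar s>s_0$. Integrate (8) from any $s_1\le s_0$ in $\mathcal R$ to $\bar s$. By (10) and the definition of $\mathcal M(\rho)$, we get $A(\bar s-h;Qy)<A(s_1-h;Qy)$. So every minimizer of $A(\cdot\,;Qy)$ on $\mathcal R-h$ exceeds $s_0-h$.

Translating an interval to the right cannot decrease the smallest minimizer of a function on it. Otherwise both minimizers would lie in both intervals and have equal values, contradicting the choice of the smallest. Thus $\bar s>s_0$ implies $\hat s(Qy)>s_0-h$. By Step 2,
$$
P(\hat s\le s_0<\bar s)=P(\bar s>s_0)-P(\hat s>s_0)\le P(|\hat s-s_0|\le h)+ChN .
$$
In the same way, (9) shows that $\underline s<s_0$ implies $\hat s(Q^{-1}y)<s_0+h$. This gives the same bound for $P(\underline s<s_0\le\hat s)$.

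*Step 4: integration.* Multiply these bounds by $W(s_0)$ and integrate over $\mathcal R$. There are three contributions.

- Points with $h(s_0)>1$ have $W(s_0)<6\rho T$, and contribute at most $6\rho T^2$.
- The terms $ChN$ contribute at most $C\rho T^2N$.
- If $|\hat s-s_0|\le h(s_0)\le1$, then $W(s_0)\le eW(\hat s)$ and $h(s_0)\le6e\rho T/W(\hat s)$. The remaining terms therefore contribute at most $C\rho T$.

It follows that $E\int_{\underline s}^{\bar s}W\le C\rho T^2(1+N)$.

Finally, $0\le-\mathrm{RSS}'=2\sum_k\sigma_k\tau_k^2y_k^2\le2(W-A')$. The supremum in the proposition is thus at most
$$
2\int_{\underline s}^{\bar s}W+2\{A(\underline s;y)-A(\bar s;y)\}\le2\int_{\underline s}^{\bar s}W+2\rho T. \qquad\blacksquare
$$

### S2. Reduction to the sequence model

Throughout this section, A1–A5 and $H_0$ hold and $K\le n^{1/5-\epsilon}$. Put $L=\log n$. We write $P\prec P'$, or $P=O_\prec(P')$, if $|P|\le L^CP'$ for some fixed $C$, uniformly in the stated parameters, with probability tending to one. Other bounds on random quantities are also asserted with probability tending to one.

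Choose $B$ orthonormal for $\|\cdot\|$, with $D=\operatorname{diag}(d_k)$ and $0=d_1=d_2<d_3\le\dots\le d_K$. This changes (2) by at most an additive constant. Write $g=\delta_*^\top B$ and
$$
\mu=\sqrt n\,\delta_*,\qquad a=\sqrt n(\delta-\delta_*),\qquad X=J^{-1/2}X_0,\qquad G=E\{vB(u)X^\top\}.
$$
Letting $(\alpha,f)\to(\alpha_*,g)$ in A2 gives $J\ge cI$. So $X$ is bounded and, by A4, $\|G\|+\|G^\top DG\|\le C$. Let $\mathrm{Dev}_*$ be the deviance at the true parameter, and put $\xi_n=n^{-1/2}\sum_ie_iB(u_i)$.

We use Theorem 1 of Bonis (2020). It states that if $N_1,\dots,N_n$ are i.i.d. centred vectors in $\mathbb R^m$ with identity covariance, then the quadratic Wasserstein distance between $n^{-1/2}\sum N_i$ and $N(0,I_m)$ is at most
$$
14\,m^{1/4}\,\|E(N_1N_1^\top|N_1|^2)\|_{HS}^{1/2}\,n^{-1/2}.
$$
The summands of $(\xi_n,Z_n)$ have identity covariance, and A3 gives $E(N_1N_1^\top|N_1|^2)\le CK\,I$. On an enlarged probability space there is therefore a standard normal vector $(\xi,Z)$ with
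$$
|(\xi_n,Z_n)-(\xi,Z)|\prec K/\sqrt n. \tag{11}
$$
Integrating the third bound in A3 along an arc from $\beta_*$ to $\beta$ gives
$$
E\{f(x^\top\beta)-f(u)\}^2\le CK^2|\beta-\beta_*|^2\|f\|^2,\qquad |\beta-\beta_*|\le n^{-1/3}. \tag{12}
$$

**Lemma 1.** *Every admissible $(\alpha,\delta)$ satisfies*
$$
n|\alpha-\alpha_*|^2+nE(\eta-\eta_*)^2\le C\{\mathrm{Dev}(\alpha,\delta)-\mathrm{Dev}_*+CKL\}.
$$
*If $\mathrm{Dev}(\alpha,\delta)\le\mathrm{Dev}_*+O(KL^2)$, then $|a|=O(\sqrt KL)$.*

*Proof.* This is the usual sieve likelihood bound (compare Wong and Shen 1995). For a fixed admissible point, strong convexity of $b$ on compact intervals gives
$$
E\exp[\{\ell(\alpha,\delta)-\ell(\alpha_*,\delta_*)\}/2]\le\exp\{-cnE(\eta-\eta_*)^2\}.
$$
Apply Markov's inequality on a net of admissible points with polynomially small mesh and cardinality $\exp(CKL)$. By A1 and A3, all terms have polynomial Lipschitz constants, so the bound extends to every admissible point. A2 supplies the term $n|\alpha-\alpha_*|^2$.

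For the second claim let $f=(\delta-\delta_*)^\top B$. The first claim gives $|\alpha-\alpha_*|^2+Ef(x^\top\beta)^2=O(KL^2/n)$. Since $K|\beta-\beta_*|\to0$, (12) gives $\|f\|^2\le CEf(x^\top\beta)^2$. ∎

Put $\kappa=K(1+|t|)/\sqrt n$. For $|t|\le\sqrt KL$, both $\kappa$ and $\kappa\sqrt K$ tend to zero at a polynomial rate.

**Lemma 2.** *Uniformly over $|t|\le\sqrt KL$ and $|a|\le\sqrt KL^3$, the matrix $H=-\nabla_a^2\ell$ satisfies $\|H-I\|\prec\kappa$, and its derivative in any unit direction of $a$ has norm $O(\sqrt{K/n})$. Moreover,*
$$
\nabla_a\ell=\xi-Gt-a+O_\prec(\kappa\sqrt K), \tag{13}
$$
$$
\mathrm{Dev}=c_n+|Z-t|^2+|\xi-Gt-a|^2+O_\prec(\kappa K), \tag{14}
$$
*where $c_n=\mathrm{Dev}_*-|Z|^2-|\xi|^2$.*

*Proof.* The concentration bounds below are made uniform in $t$ by a grid of polynomial size. This suffices because $t$ has fixed dimension and all Lipschitz constants are polynomial.

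We have $H=n^{-1}\sum_i\varphi^{-1}b''(\eta_i)B(x_i^\top\beta)B(x_i^\top\beta)^\top$. By A3, $\sup|\eta-\eta_*|\prec K/\sqrt n$, so replacing the weights by $v_i$ causes a relative error of that order. The summands have norm $O(K)$. The matrix Bernstein inequality (Tropp 2012) then puts the average within $O_\prec(\sqrt{K/n})$ of its mean. By (12), the mean is within $CK|t|/\sqrt n$ of $I$. Differentiating in a unit direction of $a$ multiplies each weight by a factor $O(\sqrt{K/n})$. This proves the claims about $H$.

Now take $a=0$. Then $\eta-\eta_*=X^\top t/\sqrt n+O(|t|^2/n)$, and
$$
\nabla_a\ell=\xi_n+\frac1{\sqrt n}\sum_ie_i\{B(x_i^\top\beta)-B(u_i)\}-\frac1{\sqrt n}\sum_i\frac{b'(\eta_i)-b'(\eta_{*i})}{\varphi}B(x_i^\top\beta).
$$
By (12) and Bernstein's inequality, each coordinate of the second term is $O_\prec(\kappa)$. By (12), the normalized sum in the third term has mean $Gt+O(K|t|^2/\sqrt n)$ in Euclidean norm. Each of its coordinates deviates from the mean by $O_\prec\{(1+|t|)/\sqrt n\}$. Since $|t|\prec\sqrt K$, these bounds and (11) give (13) at $a=0$. The bound on $H-I$ extends it to all $a$.

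Similarly, Taylor expansion and Bernstein's inequality give
$$
\ell(t,0)-\ell(0,0)=t^\top(Z_n+G^\top\xi_n)-\tfrac12(|t|^2+|Gt|^2)+O_\prec\{(1+|t|)^3/\sqrt n\}.
$$
Use (11), and integrate (13) from $0$ to $a$, to obtain (14). ∎

Put $y=\mu+\xi$, $y_t=y-Gt$ and $S=(I+\lambda D)^{-1}=\operatorname{diag}(\sigma_k)$. Let $A$ be (3) with $\omega=2$ for AIC, (3) with $\omega=2E(\mathrm{Dev}_*)/n$ for GCV, and (4) for REML. Let $j$ be as in S1. Define the deterministic interval
$$
\mathcal R=[s_*,s^*]=\Big\{s:\ \lambda_{\min}\le e^{-s}\le\lambda_{\max},\ \ \sum_k\tau_k^j\mu_k^2\le KL^4\Big\}.
$$
It is nonempty, because at $\lambda_{\min}$ the sum is at most $n\lambda_{\min}\delta_*^\top D\delta_*\le C$. For GCV, replace $V$ by its increasing transform $\mathrm{Dev}_*\log V$, which has the same minimizers.

**Lemma 3.** *(a) In (P1) and (P2), the optimization over $\alpha$ may be restricted to $|t|\le\sqrt KL$.*

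*(b) For all such $t$, the selected value $\hat s(t)=-\log\hat\lambda(\alpha)$ lies in $\mathcal R$.*

*(c) Uniformly over such $t$ and $s\in\mathcal R$,*
$$
\mathrm{Dev}(t,s)=c_n+|Z-t|^2+\mathrm{RSS}(s;y_t)+O_\prec(\kappa K), \tag{15}
$$
$$
V(t,s)=c_n'+|Z-t|^2+A(s;y_t)+\Delta(t,s),\qquad |\Delta|+|\partial_s\Delta|\prec\kappa K, \tag{16}
$$
*where $c_n'$ does not depend on $(t,s)$.*

*Proof.* (a) Let $\mathrm{Dev}^+$ denote $\mathrm{Dev}+\mathrm{Pen}$ for REML and $\mathrm{Dev}$ otherwise. Suppose one fit has $V$ no larger than that of a second fit, and the second has $\mathrm{Dev}^+\le\mathrm{Dev}_*+O(KL^2)$. We claim that
$$
\mathrm{Dev}^+(\text{first})\le\mathrm{Dev}^+(\text{second})+CKL. \tag{17}
$$
For AIC and GCV this follows from $0\le\mathrm{edf}\le K$ and, for GCV, $\mathrm{Dev}_*=O(n)$.

For REML it suffices that the eigenvalues of $H+\lambda D$ lie in $[n^{-C},n^C]$. The upper bound follows from A3–A5. For the lower bound, split $f\in\mathcal F$ with $\|f\|=1$ into its linear and penalized parts. If the penalized part has norm at least $n^{-C'}$, the penalty gives the bound. Otherwise, for large $C'$, the sample mean of $f(x_i^\top\beta)^2$ is bounded below, by A3 and because the sample covariance of $x$ is. This proves (17).

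Compare the fit at $\lambda_{\min}$ with the admissible point $\delta_*$. By (14), its $\mathrm{Dev}^+$ is at most $\mathrm{Dev}_*+CKL^2$ when $|t|\le\sqrt KL$. At $t=0$ it is at most $\mathrm{Dev}_*+C$. By (17), any fit that is at least as good as the selected fit at $t=0$, in the sense of (P1) or (P2), has deviance at most $\mathrm{Dev}_*+CKL$. Lemma 1 then gives $n|\alpha-\alpha_*|^2=O(KL)$, which proves (a).

(b) By (17) and Lemma 1, the selected fit at any $|t|\le\sqrt KL$ has $|\hat a|=O(\sqrt KL)$. Under REML it also has $\mathrm{Pen}=O(KL^2)$. It is interior by A1 and A3, so $w:=\nabla_a\ell=\lambda D(\mu+\hat a)$. Writing $\zeta$ for the remainder in (13), we obtain
$$
\mu+\hat a=S(y_t+\zeta),\qquad w=(I-S)(y_t+\zeta),\qquad |\zeta|\prec\kappa\sqrt K. \tag{18}
$$
Hence $(I-S)\mu=S(\xi-Gt+\zeta)-\hat a$ has norm $O(\sqrt KL)$, which proves (b) for $j=2$. For $j=1$, use
$$
\sum_k\tau_k\mu_k^2=\min_p\{|p-\mu|^2+\lambda p^\top Dp\}\le|\hat a|^2+\mathrm{Pen}.
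$$

(c) For $s\in\mathcal R$, the point $a_0=Sy_t-\mu$ has norm $O(\sqrt KL^2)$. By (13), the gradient of the penalized log-likelihood near $a_0$ is $-(I+\lambda D)(a-a_0)+o(1)$. It points inwards on the sphere $|a-a_0|=1$. By concavity the fit lies inside that sphere, so (18) holds throughout $\mathcal R$.

On $\mathcal R$ we have $|(I-S)^{j/2}y_t|\prec\sqrt K$, and so $|w|\prec\sqrt K$. Since $\xi-Gt-\hat a=w-\zeta$, (14) gives (15).

Differentiating the first-order condition gives $\partial_s\hat a=(H+\lambda D)^{-1}w$. Lemma 2 yields $\|(H+\lambda D)^{-1}-S\|\prec\kappa$ and $\|\partial_sH\|\prec K/\sqrt n\le\kappa$. Therefore
$$
\partial_s\mathrm{Dev}=-2w^\top(H+\lambda D)^{-1}w=\mathrm{RSS}'(s;y_t)+O_\prec(\kappa K).
$$
The matrix $\tilde S=(H+\lambda D)^{-1}H$ satisfies $\|\tilde S-S\|\prec\kappa$ and
$$
\partial_s\tilde S=(I-\tilde S)\tilde S+(H+\lambda D)^{-1}(\partial_sH)(I-\tilde S).
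$$
So $\mathrm{edf}=\operatorname{tr}\tilde S$ and its derivative are within $O_\prec(\kappa K)$ of $\sum\sigma_k$ and its derivative. This proves (16) for AIC.

For GCV, the transformed criterion is a constant plus $\mathrm{Dev}_*\{\log\mathrm{Dev}-2\log(1-\mathrm{edf}/n)\}$. Here $2\mathrm{Dev}_*/n=\omega+O_\prec(n^{-1/2})$. The quantities $\mathrm{Dev}-\mathrm{Dev}_*$ and $\mathrm{edf}$, and their derivatives, are $O_\prec(K)$. The criterion therefore equals a constant plus $\mathrm{Dev}+\omega\,\mathrm{edf}$, with error $O_\prec(K/\sqrt n)$ in both value and derivative.

For REML, (18) gives
$$
\mathrm{Pen}=w^\top(\mu+\hat a)=y_t^\top S(I-S)y_t+O_\prec(\kappa K).
$$
Adding this to (15) produces the first sum in (4). Its derivative is matched as well, since $\partial_s(\mathrm{Dev}+\mathrm{Pen})=-\mathrm{Pen}$. The remaining terms of $V$ equal a constant minus $\sum_{k\ge3}\log\tau_k$, up to $O_\prec(\kappa K)$. Their derivative is
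$$
\mathrm{edf}-2+\operatorname{tr}\{(H+\lambda D)^{-1}\partial_sH\}=\sum_{k\ge3}\sigma_k+O_\prec(\kappa K). \qquad\blacksquare
$$

### S3. Proof of Proposition 2

Put $\lambda_*=e^{-s_*}$. In case 1, A4 and the definition of $\mathcal R$ give
$$
KL^4\ge\sum_k\tau_k(s_*)^2\mu_k^2\ge cn\min(1,\lambda_*)^2,
$$
so $\lambda_*\le CL^2\sqrt{K/n}=o(n^{-2/5})$. In case 2, $\lambda_*\le Cn^{-2/5}$ by assumption. In both cases, for $s\in\mathcal R$,
$$
|(I-S)^{j/2}Gt|^2\le\lambda_*\,t^\top G^\top DGt\le Cn^{-2/5}|t|^2 .
$$

The quadratic forms in $\mathrm{RSS}$, $A$ and $A'$ have diagonal matrices bounded in absolute value by $2(I-S)^j$. By the Cauchy–Schwarz inequality, replacing $y_t$ by $y$ changes each of them by $O_\prec(\sqrt Kn^{-1/5}|t|)$. Also $\kappa K\le\sqrt Kn^{-1/5}(1+|t|)$. Hence (15) and (16) hold with $y$ in place of $y_t$, with all remainders, including $\partial_s\Delta$, bounded by
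$$
\rho_n(1+|t|),\qquad \rho_n=L^C\sqrt K\,n^{-1/5}.
$$

By Lemma 3(b), it follows that $\hat s(t)\in\mathcal M\{\rho_n(1+|t|)\}$. This set also contains the minimizer $\hat s$ of $A(\cdot\,;y)$ on $\mathcal R$, which does not depend on $t$.

Let $\operatorname{osc}(\rho)$ denote the supremum in Proposition 1, and put $\Omega=\sum_{i\ge1}4^{-i}\operatorname{osc}(2^i\rho_n)$. We have $T\le CL$ and $E\,\mathrm{RSS}(s_*;y)\le K+KL^4$. Proposition 1 gives
$$
E\Omega\le L^CKn^{-1/5}\to0 .
$$
Choosing $i$ with $2^{i-1}\le1+|t|<2^i$, we obtain, simultaneously for all $|t|\le\sqrt KL$,
$$
|\mathrm{RSS}(\hat s(t);y)-\mathrm{RSS}(\hat s;y)|\le4\Omega(1+|t|)^2 .
$$
We also have $0\le A(\hat s(t);y)-A(\hat s;y)\le2\rho_n(1+|t|)$.

Consequently, each of $\mathrm{Dev}(t,\hat s(t))$ and $V(t,\hat s(t))$ equals a term free of $t$ plus
$$
|Z-t|^2+o_p(1)(1+|t|^2),
$$
uniformly in $t$. Together with (11), this proves (5).

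In the coordinate $t$, the null hypothesis is a linear subspace of codimension $r$. Let $\Pi$ be the orthogonal projection on it. By the last display and Lemma 3(a), the optimizers in (P1), and near-optimizers in (P2), are $Z+o_p(1)$ under $H_1$ and $\Pi Z+o_p(1)$ under $H_0$. Thus
$$
LR=|(I-\Pi)Z|^2+o_p(1),
$$
and the leading term is exactly $\chi_r^2$. The argument applies along any sequence of models with the same constants, which gives uniformity. ∎

### S4. Proof of Corollary 1

We use two standard facts about cubic splines with equally spaced knots (de Boor 2001).

- A function with four bounded derivatives has a spline approximant whose $i$th derivative has uniform error $O(K^{i-4})$, for $i\le3$.
- A function with two bounded derivatives has an approximant with uniform error $O(K^{-2})$ and bounded second derivative.

Let $g_K$ be the first approximant of $g$. By Taylor expansion, its error bounds persist within distance $O(1/K)$ of the support of $u$. The squared Hellinger distance between the laws of the sample under $g$ and $g_K$ is $O(nK^{-8})\to0$. It therefore suffices to check the hypotheses of Proposition 2 for $g_K$. A1, A5 and nonlinearity carry over directly.

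For A2 with $|\alpha-\alpha_*|\ge1/K$, the change $O(K^{-4})$ in $\eta_*$ is negligible. For $|\alpha-\alpha_*|<1/K$, apply A2 for $g$ to $f+g-g_K$. The resulting discrepancy is
$$
(g-g_K)(x^\top\beta)-(g-g_K)(u)=O(K^{-3}|\beta-\beta_*|),
$$
which is also negligible.

Each knot interval has length and probability of order $1/K$, and $U$ need only extend the end intervals by $o(1/K)$. Equivalence of norms for cubic polynomials on each interval then gives A3, and also $\int(f'')^2\le CK^4\|f\|^2$. Poincaré's inequality gives $d_3\ge c$.

Finally, projecting a coordinate of $g_K'(u)x$ or $z$ on $\mathcal F$ is the same as projecting its weighted conditional mean given $u$. That mean is within $O(K^{-3})$ of a function with two bounded derivatives. It is therefore within $O(K^{-2})$ of a spline with bounded penalty, and so is its projection, in the norm $\|\cdot\|$. The bound $\int(f'')^2\le CK^4\|f\|^2$ now gives the last part of A4. ∎

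### S5. Proof of Proposition 3

Here $\mu_k=0$ for $k\ge3$, so $\mathcal R$ is the whole search range. Only coordinates $k\ge3$ of $y_t$ enter $A$ and $\mathrm{RSS}$, so we discard the first two rows of $\xi$ and $G$. Writing $\lambda$ in place of $s$, define
$$
F(t,\lambda)=|Z-t|^2+A(\lambda;\xi-Gt),\qquad R(t,\lambda)=|Z-t|^2+\mathrm{RSS}(\lambda;\xi-Gt),
$$
for $\lambda\in[0,\infty]$. By Lemma 3, $V$ and $\mathrm{Dev}$ equal $F$ and $R$, up to constants and uniform $o_p(1)$ terms. The same is true with $(\xi_n,Z_n)$ in place of $(\xi,Z)$.

By the almost sure representation theorem, we may argue along a path on which $(\xi_n,Z_n)\to(\xi,Z)$ and the remainders vanish. Both $F$ and $R$ are continuous with values in $[0,\infty]$, and both are at least $|Z-t|^2$. The search range exhausts $(0,\infty)$. Hence limit points of approximate minimizers are minimizers.

The value $\lambda=0$ never minimizes $A$. There (4) is infinite, and (3) has derivative $-\omega\operatorname{tr}D<0$ in $\lambda$.

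Rotate coordinates so that $t=(t_0,t_1)$ and $H_0$ is $t_1=0$. Partition $Z=(Z_0,Z_1)$ and $G=(G_0,G_1)$ accordingly.

*Condition (6) is equivalent to $G_1=0$.* Let $\mathcal L_1$ be the span of the intercept and all covariates. Let $\mathcal L_0$ be the span of the intercept and the untested covariates. As $g$ is linear, the last $r$ coordinates $\tilde X_1$ of the rotated vector $J^{-1/2}\tilde X_0$ span the orthogonal complement of $\mathcal F+\mathcal L_0$ in $\mathcal F+\mathcal L_1$. They differ from elements of $\mathcal L_1$ by $G_1^\top(B_3,\dots,B_K)^\top$.

Since $J>0$, the space $\mathcal F\cap\mathcal L_1$ contains only linear functions of $u$. Thus $G_1=0$ if and only if $\tilde X_1$ lies in $\mathcal L_1$. This happens if and only if $\tilde X_1$ and $\tilde x$ have the same span, which is equivalent to (6).

(a) Under either hypothesis, $\min F$ is a finite semiconcave function of $(\xi,Z)$, and so is differentiable almost everywhere. At a point of differentiability, all minimizers $(t,\lambda)$ give the same gradient,
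$$
\big(2(I-S)^j(\xi-Gt),\ 2(Z-t)\big).
$$
This determines $t$ and $(I-S)^j(\xi-Gt)$. The term $\mathrm{RSS}$ is the squared norm of the latter vector when $j=1$, and its inner product with $\xi-Gt$ when $j=2$. So, almost surely, $R$ takes a single value at the minimizers of $F$ under each hypothesis. Under (P1), $LR$ converges to the difference of these two values.

If $G_1=0$, the minimizing pairs $(t_0,\lambda)$ are the same under both hypotheses, and $t_1=Z_1$ under $H_1$. The difference is then $|Z_1|^2\sim\chi_r^2$.

(b) Let $R_0$ be the smallest value of $R(t,\lambda)-|Z_1|^2$ over $t=(t_0,0)$ and $\lambda$ minimizing $A(\cdot\,;\xi-Gt)$. It is attained, and it depends only on $(\xi,Z_0)$. Since $\lambda>0$, it vanishes only if $\xi=G_0Z_0$. Thus $R_0>0$ almost surely.

Let $R_1$ be the largest value of $R$ over two kinds of pairs: the unrestricted minimizers of $F$, and the pairs $(Z,\lambda)$ with $\lambda$ minimizing $A(\cdot\,;\xi-GZ)$. Under both (P1) and (P2),
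$$
\liminf_nLR\ge|Z_1|^2+R_0-R_1. \tag{19}
$$

Fix $(\xi,Z_0)$ and the direction of $Z_1$. As $G_1\ne0$, this direction is almost surely outside the kernel of $G_1$. We claim that $R_1\to0$ as $|Z_1|\to\infty$.

At a pair of either kind, $F\le F(Z,|Z_1|^{-2})=O(\log|Z_1|)$. Hence $|Z-t|^2=O(\log|Z_1|)$, the vector $y'=\xi-Gt$ has norm of order $|Z_1|$, and $\lambda\to0$. Since $\lambda$ is interior, (7) gives $j\sum_k\sigma_k\tau_k^jy_k'^2=W$.

For $j=2$ we have $W\to0$. For $j=1$ we have $W\le K$ and $\max_k\tau_k\to0$. In both cases $\mathrm{RSS}\to0$. Finally, $Z-t$ is either zero or, by stationarity in $t$, equal to $-G^\top(I-S)^jy'$, which tends to zero. This proves the claim.

The variable $|Z_1|^2\sim\chi_r^2$ is independent of the quantities we fixed. For each real $c$, we have $P(\chi_r^2>m-c)/P(\chi_r^2>m)\to e^{c/2}$ as $m\to\infty$. By (19), the claim and Fatou's lemma, the double lower limit in (b) is at least $E\exp(R_0/2)>1$. ∎

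### S6. Proof of Proposition 4

Take normal responses with unit variance, so that $\omega=2$ for both criteria. Let $x_1$ be uniform on $[0,1]$, and use cubic splines with equally spaced knots there. With $B$ the eigenbasis of S2, let $x_2$ be $B_K(x_1)$ plus an independent centred uniform variable of variance one.

Take $\beta_*=(1,0)^\top$, the parameter set $\beta_1\ge0$, and $H_0:\beta_2=0$. For $g(u)=u$, the remarks in the Appendix give A2–A4. Also $J=1$, and $G$ is the $K$th unit vector.

Now let $g_n(u)=u+K^{1/4}n^{-1/2}B_K(u)$, with $K$ fixed. These models are contiguous to the one with link $g$. By Le Cam's third lemma, the reduction in S5 holds with $\xi$ replaced by $y$, where $y_K=\xi_K+K^{1/4}$ and $y_k=\xi_k$ otherwise.

Let $\lambda_0$ be the smallest minimizer of $A(\cdot\,;y)$. Evaluate $\sigma_k$ and $\tau_k$ there, and put $\nu=\sum_{k\ge3}\sigma_k$. Since $R=F-2\sum_k\sigma_k$, under (P1) we have
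$$
\liminf_nLR\ \ge\ F(0,\lambda_0)-\min_tF(t,\lambda_0)-2\nu\ =\ \frac{(Z+\tau_K^2y_K)^2}{1+\tau_K^2}-2\nu. \tag{20}
$$
The null hypothesis fixes $\beta$, so the statistic (P2) is at least as large. It remains to show that the right side of (20) tends to infinity in probability as $K\to\infty$.

By the min–max principle, $ck^4\le d_k\le Ck^4$ for $3\le k\le K$, uniformly in $K$. For the lower bound, apply Poincaré's inequality on $\lfloor(k-1)/2\rfloor$ equal subintervals. For the upper bound, use $k$ disjointly supported B-splines on a coarser subset of the knots when $k\le cK$, and $d_K\le CK^4$ otherwise.

Splitting $\nu$ at the last index with $\sigma_k\ge1/2$ now gives $\nu\le C_1(1+\sum_{k\ge3}\sigma_k^2)$, with $C_1$ absolute. Put $\theta=1/(4C_1)$ and
$$
M=\sup_{m\ge2}\sum_{k=3}^m(\xi_k^2-1-\theta),
$$
taken over an infinite standard normal sequence. Then $0\le M<\infty$ almost surely.

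The weights $2\sigma_k-\sigma_k^2$ lie in $[0,1]$ and decrease in $k$. The inequality $A(\lambda_0;y)\le A(\infty;y)$ and summation by parts give
$$
\sum_{k\ge3}\sigma_k^2\le\sum_{k\ge3}(2\sigma_k-\sigma_k^2)(y_k^2-1)\le M+2\theta\nu+2\sigma_K|y_K^2-\xi_K^2| .
$$
Here $\sigma_K\le\nu/(K-2)$ and $|y_K^2-\xi_K^2|=O_p(\sqrt K)$. Hence $\nu\le C_1(1+M)+\{1/2+o_p(1)\}\nu$, so that $\nu=O_p(1)$ and $\tau_K\to1$ in probability. The right side of (20) is therefore $\{1/2+o_p(1)\}\sqrt K$. Choosing $K$ large completes the proof. ∎
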